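# On the Power of One More Branch for Polytopes in the 0-1 Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of $t$-branch split cuts, or of $t$-dimensional lattice cuts, are needed to replace one $(t+1)$-branch split disjunction for a polytope in $[0,1]^n$. For every fixed $t$ we give polytopes whose integer hull is obtained from one such disjunction and whose $t$-dimensional lattice rank is $\Omega(n/t)$. Up to an absolute constant, no polytope in the cube has larger rank. For $t=1$ we also determine the constant: the largest split rank of a polytope whose integer hull is obtained from one 2-branch split disjunction is $(2/3+o(1))n$. We then give two families of polytopes with empty integer hull and $O(n)$ inequalities. The first has empty $(t+1)$-branch split closure and $t$-dimensional lattice rank $\Omega(\sqrt n)$. The second has linear $t$-dimensional lattice rank and a branch-and-bound proof of infeasibility of depth $O(\log n)$, which improves the depth $O(\log^2 n)$ in a separation of Dash and Dubey.

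## 1 Introduction

A split cut for a polytope $P\subseteq\mathbb R^n$ is an inequality valid for the points of $P$ that satisfy $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$, where $\pi$ and $\pi_0$ are integral. Imposing $t$ such disjunctions at once gives the $t$-branch split cuts of Li and Richard [LR]. Requiring $t$ integral linear functions to take integer values gives the stronger $t$-dimensional lattice cuts [DGM1]. The rank of $P$ with respect to a family of cuts is the number of rounds needed to reach the integer hull $P_I$.

For $P\subseteq[0,1]^n$ the split rank is at most $n$ [Ba], and this bound is attained by the cropped cube [CL]. Dash and Dubey [DD] showed that the $t$-branch split rank and the $t$-dimensional lattice rank are at most $\lceil n/t\rceil$, again with equality for the cropped cube. Building on [BGHMP], they also obtained linear lower bounds for Tseitin polytopes, which have $O(n)$ inequalities. On the cropped cube, one round with $t$ branches is worth just $t$ rounds of split cuts. This suggests a question: *how much can one additional branch be worth on a polytope in the cube?*

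With a continuous variable it can be worth infinitely many rounds [CKS, LR, DG, DGM1]. With general integer variables, the tetrahedron of [CKS] with height $h$ has split rank $\Omega(\log h)$ [CDDFG, Lemma 19]. In these examples the variables to be branched on have bounded range, so a bounded number of rounds suffices once they are written in binary. Other related work compares the 2-branch closure with the second split closure [DGM2], and shows that a 2-branch split cut for a pure integer problem has a split proof of size polynomial in the input [BN]. We know of no earlier lower bound for our question that grows with $n$.

We show that one additional branch can be worth $\Omega(n/t)$ rounds, the largest order possible. For $t=1$ we prove that the worst case is $(2/3+o(1))n$. The constant comes from parity: for any $\pi^1,\pi^2\in\mathbb Z^n$, one of $\pi^1,\pi^2,\pi^1+\pi^2$ has at most $2n/3$ odd entries.

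These results also separate split rank from branch-and-bound. For 0-1 polytopes and variable disjunctions, a branch-and-bound proof yields a cutting-plane proof of no greater size [BCDJ, Theorem 2.1], and that paper lists the case of split disjunctions as open. We give an inequality of linear split rank that is proved by a tree with three leaves. Hence no bound in terms of tree size alone holds for split disjunctions. For proofs of infeasibility, Dash and Dubey combined their lower bound with the Tseitin refutations of [BFI+] to separate linear split rank from depth $O(\log^2n)$. We reduce the depth to $O(\log n)$, which makes the tree polynomial in size.

Section 2 gives definitions and states the results. Section 3 proves the upper bound. Section 4 contains the explicit lower bounds, and Section 5 the tight lower bound for $t=1$.

## 2 Preliminaries

An *integer form* is an affine function whose coefficients and constant term are integers. Polytopes are rational and logarithms are to base 2.

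**Definition 1.** Let $z_1,\dots,z_t$ be integer forms. Their *$t$-branch split disjunction* is the set of points at which no $z_i$ lies in $(0,1)$. Their *$t$-dimensional lattice disjunction* is the set of points at which every $z_i$ is an integer. Applying a disjunction $D$ to a compact convex set $P$ gives $\operatorname{conv}(P\cap D)$, and an inequality valid for this set is a *cut* of the corresponding type. Intersecting over all $D$ of one type gives the closures $tSC(P)$ and $tLC(P)$. The *rank* of an inequality is the least number of iterations of a closure after which it is valid.

We have $tLC(P)\subseteq tSC(P)$, so lower bounds on lattice rank also hold for $t$-branch split rank. For $t=1$ both sets equal the split closure $SC(P)$ [CKS]. The closures are monotone in $P$, and $SC(P)\cap F\subseteq SC(F)$ for each face $F$ of $P$. By [Ba], for $P\subseteq[0,1]^n$ and any index set $J$,
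$$SC^{|J|}(P)\subseteq\operatorname{conv}\{x\in P: x_j\in\{0,1\}\ \forall j\in J\}.\tag{1}$$
A *branch-and-bound proof* is a binary tree that branches on split disjunctions, such that the desired inequality (or emptiness) holds for the polytope at every leaf.

**Theorem 1.** *Let $t\ge1$ and let $n$ be sufficiently large.*

*(a) There is a polytope in $[0,1]^n$, defined by the bounds and $t+2$ further inequalities, with a $(t+1)$-branch split cut whose $t$-dimensional lattice rank is at least $n/(60(t+1))$. The cut has a branch-and-bound proof with $t+2$ leaves.*

*(b) There is a polytope in $[0,1]^n$ whose integer hull is obtained by applying one $(t+1)$-branch split disjunction and whose $t$-dimensional lattice rank is at least $n/(60(t+1))$.*

**Theorem 2.** *(a) Let $cx\le\delta$ be a 2-dimensional lattice cut with integer data for a polytope in $[0,1]^n$, and let $\rho=\|c\|_1+|\delta|+4$. Its split rank is at most $2n/3+O((\log\log\rho)^2)$.*

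*(b) For $t=1$, both parts of Theorem 1 hold with the lower bound $(2/3-o(1))n$. The cut can be taken to have integer coefficients of size $2^{O(n)}$.*

Every 0-1 polytope is described by integer inequalities with coefficients of size $n^{O(n)}$. This gives the following.

**Corollary 1.** *Consider the polytopes in $[0,1]^n$ whose integer hull is obtained by applying one 2-branch split disjunction. Their largest split rank lies between $(2/3-o(1))n$ and $2n/3+O(\log^2n)$.*

The integer hull in Theorem 1(b) cannot be empty. If a disjunction on $d$ forms misses $P$, then the image of $P$ under these forms contains no integer point. The Chvátal rank of that image is bounded in terms of $d$ [CCT], and its cuts pull back to $P$. If many disjunctions are allowed, a separation is still possible.

**Theorem 3.** *Let $t\ge1$ be fixed and $n$ sufficiently large. There is a polytope $P\subseteq[0,1]^n$, defined by the bounds and $O(\sqrt n)$ further inequalities, with $(t+1)SC(P)=\emptyset$ and $t$-dimensional lattice rank at least $\sqrt n/(8t+8)$.*

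**Theorem 4.** *Let $t\ge1$ be fixed and $n\ge4t+4$. There is a polytope in $[0,1]^n$ with empty integer hull, defined by $O(n)$ inequalities with coefficients $0,\pm1$, whose $t$-dimensional lattice rank is at least $n/(8t+8)$. It has a branch-and-bound proof of infeasibility of depth at most $2\lceil\log n\rceil+4t+4$.*

We do not know whether the order $\sqrt n$ in Theorem 3 is best possible.

Theorems 1–3 use the simplex that underlies the examples of [CKS, LR]. Put $d=t+1$. Given integer forms $z_1,\dots,z_d$, set $z_0=d-z_1-\dots-z_d$. We write $z\ge\alpha$ when $z_i\ge\alpha$ for all $i=0,\dots,d$. For a rational affine function $y$, let $M=2\max_{[0,1]^n}|y|$ and define
$$\begin{aligned}
P(z,y)&=\{x\in[0,1]^n: y(x)\le Mz_i(x),\ i=0,\dots,d\},\\
Q&=\operatorname{conv}\{v\in\{0,1\}^n: z(v)\ge0,\ y(v)\le0\},\\
P^*&=\operatorname{conv}\big(Q\cup\{x\in[0,1]^n:z(x)\ge\tfrac12\}\big).
\end{aligned}$$

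**Lemma 1.** *If $tLC^k(P^*)$ contains a point with $y>0$, then $P(z,y)$ with the cut $y\le0$, and $P^*$, have the properties in Theorem 1(a) and (b), with rank greater than $k$.*

*Proof.* Let $D$ be the $d$-branch split disjunction of $z_1,\dots,z_d$. Every point of $D$ has $z_i\le0$ for some $i\in\{0,\dots,d\}$. Hence $y\le0$ on $P(z,y)\cap D$. Branching on $z_1,\dots,z_d$ in turn, and continuing only on the side $z_i\ge1$, proves this with $d+1$ leaves.

A point of $P^*\cap D$ lies in a face $z_i=0$ of $P^*$, and so in $Q$. Thus $\operatorname{conv}(P^*\cap D)=Q=P^*_I$. The rank bounds follow because $y\le0$ on $Q$ and $P^*\subseteq P(z,y)$. ∎

## 3 An upper bound on rank

In this section a *round* replaces a polytope by its split closure. We show that a 2-dimensional lattice cut has very small split rank if it is also valid for a finer lattice. Fixing $2n/3$ variables will put us in that situation. The first lemma uses a chord argument in the style of Kannan and Lovász [KL].

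**Lemma 2.** *Let $\Lambda$ be a lattice containing $\mathbb Z^2$ with index 2, and let $K\subseteq\mathbb R^2$ be a bounded convex set disjoint from $\Lambda$. Then $K$ has width at most $\frac12+\sqrt2$ with respect to some primitive vector of $\mathbb Z^2$.*

*Proof.* If $K$ lies in a line, this follows from Dirichlet's approximation theorem. Otherwise replace $K$ by its closure, whose interior misses $\Lambda$. Let $w$ be its least width over nonzero integer directions. Let $v$ be a shortest nonzero integer vector in the norm with unit ball $K-K$, and let $\lambda$ be its norm.

Apply Minkowski's theorem to $K-K$ and to its polar. The product of their areas is at least 8 by Mahler's planar inequality, so $\lambda w\le\sqrt2$.

Let $u$ be a primitive integer vector orthogonal to $v$. The length of the chord of $K$ on the line $ux=\beta$, in units of $v$, is concave in $\beta$ and has maximum $1/\lambda$. It therefore exceeds $\ell$ on an open interval of length at least $(1-\ell\lambda)w$.

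If $v/2\in\Lambda$, every line $ux\in\mathbb Z$ carries points of $\Lambda$ at spacing $v/2$, so $(1-\lambda/2)w\le1$. Otherwise every line $ux\in\frac12\mathbb Z$ carries points of $\Lambda$ at spacing $v$, so $(1-\lambda)w\le\frac12$. In both cases $w\le\frac12+\sqrt2$. ∎

**Lemma 3.** *There is an absolute constant $C\ge1$ with the following property. Let $s,r$ be integer forms, let $y$ be affine, and let $0<H\le\tau/C$. Suppose a polytope satisfies*
$$y\le H,\qquad y\le H+\tau r,\qquad y\le H+\tau(1-r),\tag{2}$$
$$y\le as+\alpha r,\qquad y\le a'(1-s)+\alpha'r,\tag{3}$$
*where $0<a,a'\le AH$ and $A\ge4$. After $O(\log\log A)$ rounds, $y\le CH^2/(2\tau)$ at every point with $r=0$.*

*Proof.* We first reduce $a$ to $O(H)$. For a fraction $\theta$ with denominator $N$ in lowest terms, let $\pi_\theta=N(s+\theta r)$. This is an integer form. We maintain a valid inequality
$$y\le\lambda\pi_\theta+er,\qquad\lambda>0,\tag{4}$$
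and write $E=H+|e|$. Initially take $\theta$ within $H/a$ of $\alpha/a$, with denominator at most $\lceil A\rceil$. Then (3) gives (4) with $E\le2H$.

If $|e|\le\tau$, then (2) gives $y-er\le E$. The split $\pi_\theta\le0$ or $\pi_\theta\ge1$ then lets us replace $\lambda$ by $\min(\lambda,E)$. We do this initially and after every change of $\theta$. Since $\lambda\le E$, rewriting (4) in terms of another fraction $\theta'$ multiplies $E$ by at most $1+N|\theta-\theta'|$.

Suppose $N\ge2$. Take consecutive continued fraction convergents $\theta_0,\theta_1$ of $\theta$ with denominators $N_0\le N^{3/4}<N_1$. They satisfy
$$|\theta-\theta_1|\le N_1^{-2},\qquad|\theta_1-\theta_0|=1/(N_0N_1).$$
Passing to $\theta_1$ and then to $\theta_0$ takes two rounds and multiplies $E$ by at most $(1+N^{-1/2})(1+1/N_0)$.

After $O(\log\log A)$ repetitions we reach $N=1$. Read backwards, the denominators grow doubly exponentially, so the product of all these factors is bounded. Hence $E\le C_0H$ throughout, for an absolute constant $C_0$. With $C=4C_0$, the condition $|e|\le\tau$ always holds. Treating $1-s$ in the same way, we may now assume (3) with $a,a'\le C_0H$.

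Replacing $s$ by $s+kr$ changes $\alpha-\alpha'$ by $-k(a+a')$. Choosing a suitable integer $k$, we may assume $|\alpha-\alpha'|\le2C_0H$. After one more round, a point $x$ with $r(x)=0$ can be written as $\nu x'+(1-\nu)x''$, with $x',x''$ in the previous polytope, $s(x')\le0$ and $s(x'')\ge1$.

Put $\mu=\nu r(x')=-(1-\nu)r(x'')$. Then (3) gives $y(x)\le(\alpha-\alpha')\mu$, and (2) gives $y(x)\le H-\tau|\mu|$. If $y(x)>0$, it follows that $|\mu|\le H/\tau$ and $y(x)\le2C_0H^2/\tau$. ∎

**Proposition 1.** *Let $s,r,y$ be integer forms, and let $R$ be a polytope on which $|y|\le\rho$, where $\rho\ge4$ is an integer. Let $\Lambda$ contain $\mathbb Z^2$ with index 2. If $y\le0$ at every point of $R$ with $(s,r)\in\Lambda$, then $y\le0$ has split rank $O((\log\log\rho)^2)$.*

*Proof.* It suffices to derive $y<1$, since one more round then gives $y\le0$. So assume that $y$ has maximum $H_0\ge1$, attained at $x_0$.

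*Step 1: reduction to two lines.* Apply Lemma 2 to the image of $\{x\in R:y(x)>0\}$ under $(s,r)$. After a unimodular change of $(s,r)$, the form $r$ varies by at most $\frac12+\sqrt2$ on this set.

Shrinking $\{x\in R:y(x)\ge-H_0/25\}$ towards $x_0$ by any factor below $25/26$ makes $y$ positive. Hence $r$ varies on this larger set by at most $\frac{26}{25}(\frac12+\sqrt2)<2$. Adding an integer to $r$, we may assume that $-1<r<2$ there.

Let $r(x)\le-1$. The segment from $x_0$ to $x$ meets $r=-1$ within a fraction $3/|r(x)|$ of its length, and $y<-H_0/25$ at that point. With $\tau=H_0/75$, this and the symmetric argument give
$$y\le\tau r\ \text{ if }r\le-1,\qquad y\le\tau(1-r)\ \text{ if }r\ge2.\tag{5}$$
In particular $|r|\le L:=76\rho$ on $R$. Among the integer values of $r$, only 0 and 1 allow $y>0$. We treat $r=0$. The case $r=1$ is handled at the same time, with $1-r$ in place of $r$.

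*Step 2: inequalities (3) with $a,a'=O(\rho^3)$.* We may assume that some point with $r=0$ has $y>0$, since otherwise this line needs no attention. The values of $s$ at such points form an interval without integers. Shift $s$ so that this interval lies in $(0,1)$. Linear programming duality at $(s,r)=(0,0)$ and $(1,0)$ gives (3), necessarily with $a,a'>0$.

Suppose $a>4L\rho$. By Dirichlet's theorem there are integers $N'$ and $1\le N\le2L$ with $|N\alpha/a-N'|\le1/(2L)$. For $\pi=Ns+N'r$ we get
$$-\rho\le y\le\tfrac aN\big(\pi+\tfrac12\big),$$
so $\pi>-1$. One round gives $\pi\ge0$.

On the face $\pi=0$, inequality (3) reads $y\le er$ for some $e$. If $|e|>\rho$, then $r'=\operatorname{sign}(e)\,r$ exceeds $-1$ on this face. Two more rounds give $r'\ge0$ and then $y\le\rho r'$ there. So we may assume $|e|\le\rho$.

The split $\pi\le0$ or $\pi\ge1$ now gives $y\le er+\rho(1+L)\pi$, in which $s$ has coefficient $O(\rho^3)$. The same argument applies to $a'$.

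*Step 3: lowering the maximum.* Suppose $y\le H$ is valid, with $H\ge1$. Put $H'=\min(H,\tau/C)$ and $y'=y-(H-H')$. Since $y'\le y$, both (3) and (5) hold for $y'$. By (5), one round gives (2) for $y'$ and $H'$.

As $H'\ge1/(75C)$, Lemma 3 applies with $A=O(\rho^3)$. It gives $y'\le CH'^2/(2\tau)$ wherever $r$ is an integer, and one more round gives this everywhere. So a phase of $O(\log\log\rho)$ rounds replaces $H$ by
$$H-H'+CH'^2/(2\tau).$$

While $H>\tau/C$, each phase lowers $H$ by $\tau/(2C)$, so there are at most $150C$ such phases. Afterwards each phase replaces $\eta=CH/\tau\le1$ by $\eta^2/2$. Hence $H<1$ after $O(\log\log\rho)$ further phases. ∎

*Proof of Theorem 2(a).* Let the cut for $P$ come from $\pi^1,\pi^2\in\mathbb Z^n$. In each coordinate at most two of $\pi^1,\pi^2,\pi^1+\pi^2$ are odd, and any two of these vectors define the same lattice disjunction. So we may assume that the set $J$ of odd entries of $\pi^1$ has $|J|\le2n/3$.

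Fix $x_J$ to any 0-1 vector. On the resulting face of $P$, $\pi^1x$ equals $2s(x)$ plus an integer, for an integer form $s$. With $r=\pi^2x$, the cut holds on this face whenever $(s,r)\in\frac12\mathbb Z\times\mathbb Z$. By Proposition 1, it holds on all these faces of $SC^k(P)$ for some $k=O((\log\log\rho)^2)$. Now apply (1) to $SC^k(P)$. ∎

## 4 Explicit lower bounds on rank

For $x\in\{0,\frac12,1\}^n$, let $E(x)$ be the set of its fractional coordinates. Given $\pi^1,\dots,\pi^t\in\mathbb Z^n$ and an index set $S$, let $\sigma(S)\in\mathbb F_2^t$ have entries $\sum_{i\in S}\pi^j_i \bmod 2$. Then $x$ lies in the lattice disjunction of the $\pi^j$ exactly when $\sigma(E(x))=0$. Following [DD], we use the fact that every finite family in $\mathbb F_2^t$ has a subfamily of at most $t$ members with the same sum.

We group variables into *pairs*. The *value* of a pair is the sum of its two variables minus 1. A pair is *live* if both variables equal $\frac12$. To *neutralize* a live pair is to set it to $(1,0)$, which leaves its value at 0. Variables not used in a construction are kept at 0 in all points considered.

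### 4.1 One disjunction

Let $d=t+1$ and let $m$ be a multiple of $2^d$. Take $m$ *$y$-pairs*, with values $u_1,\dots,u_m$, and $m$ further *$z$-pairs*. Give each $z$-pair $p$ a label $c_p\in\{0,1\}^d$, using all labels equally often, and let $v_p$ be its value. Define
$$y=\sum_{j=1}^m2^{j-1}u_j,\qquad(z_1,\dots,z_d)=\mathbf 1+\sum_pv_pc_p.$$

An *$i$-couple* consists of two $z$-pairs whose labels differ exactly in coordinate $i$. For each $i$, the $z$-pairs can be partitioned into $m/2$ such couples. So any set of fewer than $m/2$ pairs is avoided by some $i$-couple.

A *move* on an $i$-couple rounds one fractional variable in each of its two pairs, one up and one down. It changes $z_i$ by $\pm\frac12$, with a sign of our choice, and changes $z_0$ by the opposite amount.

**Definition 2.** A point $x\in\{0,\frac12,1\}^{4m}$ is a *state* if $z(x)\ge\frac12$, $y(x)\ge0$, and $E(x)$ has the following form for some $T\subseteq\{1,\dots,d\}$. It consists of live pairs and, for each $i\in T$, one variable from each pair of an $i$-couple. These couples are disjoint and are called *open*. A state is a *$k$-state* if

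- at most $m/2-7dk$ of the $z$-pairs are not live, and
- at least $dk$ live $y$-pairs $j$ satisfy $2^{j-1}>y(x)$.

For $i\ge1$, the value $z_i(x)$ is fractional exactly when $i\in T$. Let $x^0$ be the state obtained from $\frac12\mathbf 1$ by one move that lowers $z_1$.

**Lemma 4.** *Let $x$ be a $k$-state with $k\ge1$. Let $j$ be a live $y$-pair with $2^{j-1}>y(x)$ and with at least $dk-1$ live $y$-pairs of larger index. For any $\pi^1,\dots,\pi^t$ we can write $x=\frac12(w+b)$, where*

*(i) $w$ is a $(k-1)$-state with $\sigma(E(w))=0$ and $y(w)=y(x)+2^{j-1}$;*

*(ii) $b$ is the midpoint of two 0-1 points that satisfy $z\ge0$ and $y=y(x)-2^{j-1}<0$.*

*Proof.* Choose disjoint live $i$-couples for $i=1,\dots,d$, and mark one variable in each of their pairs. Since $d>t$, there is a nonempty $T'\subseteq\{1,\dots,d\}$ such that the marked variables of the couples in $T'$ together have $\sigma=0$.

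We next choose a target $(z_0',\dots,z_d')$. One of $T'$ and $T'\cup\{0\}$ has even size $2\ell$, where $1\le\ell\le d$. Start with $z_i'=\frac12$ on that set and $z_i'=1$ elsewhere. These numbers sum to $d-(\ell-1)$. Add $\ell-1$ units, at most $2z_i(x)-1$ of them to coordinate $i$. This is possible because these capacities are nonnegative integers with sum $d-1$. We obtain
$$\textstyle\sum_iz_i'=d,\qquad\frac12\le z_i'\le2z_i(x).$$

Construct $w$ from $x$ in four steps.

1. Make one move on each open couple of $x$. For each $i\in T'$, make one move on the unmarked variables of the chosen $i$-couple. Now $z_i-z_i'$ is an integer for $i=1,\dots,d$. The sum of the absolute values of these integers is at most $d+\sum_i|z_i(x)-z_i'|\le2d$.
2. Reach $z=z'$ by making two moves on each of at most $2d$ further live couples. They exist because fewer than $m/2$ of the $z$-pairs have been used or chosen at any time.
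3. Set the $y$-pair $j$ to $(1,1)$.
4. Neutralize at most $t$ live pairs so that the remaining live pairs together have $\sigma=0$.

The set $E(w)$ consists of live pairs and the marked variables for $T'$. So $w$ is a state with $\sigma(E(w))=0$. At most $6d+t\le7d$ of the $z$-pairs have ceased to be live. At least $dk-1-t=d(k-1)$ of the $y$-pairs above $j$ remain live, and $y(w)<2^j$. This proves (i).

The point $b=2x-w$ results from the opposite roundings. So $E(b)=E(w)$ and $z(b)=2z(x)-z'\ge0$. Neutralize all live pairs of $b$ and make one move on each of the couples in $T'$, with alternating signs. This gives a 0-1 point $v$, and $2b-v$ is also a 0-1 point. At both points $y=y(b)$, and each of $z_0,\dots,z_d$ is an integer within $\frac12$ of its value at $b$. Hence $z\ge0$ at both. ∎

*Proof of Theorem 1.* Take $m=2^d\lfloor n/2^{d+2}\rfloor$. Every state lies in $P^*$, and the vertices of $Q$ lie in every iterated closure and every lattice disjunction. Apply Lemma 4 with the least live $j$ such that $2^{j-1}>y(x)$. By induction on $k$, every $k$-state lies in $tLC^k(P^*)$.

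Setting the first $y$-pair of $x^0$ to $(1,1)$ gives a $k$-state with $y=1$, where $k=\lfloor(m/2-2)/(7d)\rfloor$. For large $n$ we have $k\ge n/(60d)$, and Lemma 1 completes the proof. ∎

### 4.2 Empty integer hulls

*Proof of Theorem 3.* Let $k=\lceil\sqrt n/(8d)\rceil$, and let $m$ be the least multiple of $2^d$ with $m\ge14dk+4$. Take $dk+1$ blocks of $4m$ variables. This uses $(\frac78+o(1))n$ variables. Define $P$ by requiring that each block lie in the polytope $P(z,y)$ of Section 4.1, and that the values of $y$ on the blocks sum to at least 1. On each block $y\le0$ is a $d$-branch split cut, so $dSC(P)=\emptyset$.

For $\ell\le k$, call a point *$\ell$-good* if

- one block, called active, is an $\ell$-state;
- at least $d\ell$ other blocks equal $x^0$;
- the remaining blocks are 0-1 points with $z\ge0$ and $y\le0$;
- the values of $y$ sum to 1.

Such points lie in $P$. A $k$-good point is obtained by setting all blocks to $x^0$ and changing the first $y$-pair of one block to $(1,1)$. We show by induction that $\ell$-good points lie in $tLC^\ell(P)$.

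Let $x$ be $\ell$-good with $\ell\ge1$, and fix $\pi^1,\dots,\pi^t$. Let $j$ be the least live $y$-pair of the active block with $2^{j-1}>y$. Apply Lemma 4, with this same $j$, to the active block and to one other block equal to $x^0$. Call the results $w,b$ and $w',b'$. On these two blocks, $x$ is the midpoint of $(w,b')$ and $(b,w')$, and both choices preserve the sum of the values of $y$.

Among the other blocks equal to $x^0$, select at most $t$ so that the fractional coordinates of the unselected ones together have $\sigma=0$. As in Lemma 4(ii), $x^0$ is the midpoint of two 0-1 points with $z\ge0$ and $y=0$.

Now decompose $b$, $b'$ and the selected blocks into their 0-1 points. This writes $x$ as a convex combination of $(\ell-1)$-good points that lie in the lattice disjunction. ∎

*Proof of Theorem 4.* Take $m=\lfloor n/(4t+4)\rfloor$ blocks of $2t+2$ pairs. Let $Y_j$ be the total value of the pairs in the first $j$ blocks, so $Y_0=0$. Define $P\subseteq[0,1]^n$ by
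$$0\le Y_j\le2\quad(1\le j<m),\qquad Y_m=1,$$
together with the parity inequalities
$$\sum_{i\in F}(1-x_i)+\sum_{i\in V\setminus F}x_i\ge1$$
for each block $V$ and each $F\subseteq V$ of odd size. At a 0-1 point the parity inequalities make every $Y_j$ even. Hence $P_I=\emptyset$.

For the branch-and-bound proof, maintain indices $i<j$ such that the current node fixes $Y_i$ to an even value and $Y_j$ to 1. Two branchings fix $Y_{\lfloor(i+j)/2\rfloor}$ to 0, 1 or 2, and we continue with the appropriate half. When $j=i+1$, block $j$ has odd sum. Branching on its $4t+4$ variables then makes every leaf empty.

For the lower bound, say that $x$ has *position $v$* if

- every pair is live or integral, and block $v$ has a live pair;
- $Y_j\in\{0,2\}$ for $j<v$, and $Y_j=1$ for $j\ge v$.

Such a point lies in $P$, because each block either has a live pair or is a 0-1 vector with even sum. Let $\ell_j$ be the number of live pairs in block $j$, and put $\Phi(x)=\sum_{j>v}\max(0,\ell_j-t-1)$.

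Suppose $\Phi(x)>0$ and fix $\pi^1,\dots,\pi^t$. Let $v'$ be the first block after $v$ with at least $t+2$ live pairs. Set a live pair of block $v$ to $(1,1)$ and a live pair of block $v'$ to $(0,0)$. Among the other live pairs of block $v'$ there is a nonempty set $T$ with $\sigma=0$. Neutralize at most $t$ live pairs outside $T$ so that the remaining ones also have $\sigma=0$.

The resulting point $w$ and its reflection $2x-w$ both have position $v'$ and lie in the lattice disjunction. At both, $\Phi\ge\Phi(x)-(2t+1)$. By induction, $\Phi(x)>(2t+1)(k-1)$ implies $x\in tLC^k(P)$.

Finally, set one pair of the first block to $(1,1)$ and leave all other pairs live. This point has position 1 and $\Phi=(m-1)(t+1)$. So it survives $\lceil(m-1)/2\rceil$ rounds, and the rank is at least $(m+1)/2\ge n/(8t+8)$. ∎

## 5 A tight lower bound on split rank

We now prove Theorem 2(b). We may assume that 3 divides $n$. Divide the indices into consecutive intervals $V_0,V_1,V_2$ of size $n/3$, called *groups*, and let $s_j(x)=\sum_{i\in V_j}x_i$. We use Lemma 1 with
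$$z_1=s_1-s_0,\qquad z_2=s_2-s_1,\qquad z_0=2+s_0-s_2,\qquad y=a\,(x-\tfrac12\mathbf 1),$$
where $a$ is chosen at random. The use of a random knapsack vector that is badly approximated by integer vectors goes back to the Chvátal rank bound of Rothvoß and Sanità [RS]. We also need exponentially dense subset sums, as in Lueker [Lu], but for exponentially many subsets of the weights at once.

### 5.1 The weights

Fix $B=10^8$ and $\gamma=10^{-4}$. Write $\langle\xi\rangle$ for the distance from $\xi$ to $\mathbb Z$. List an index set $J$ in increasing order and cut it into consecutive pairs $(i,i')$, ignoring a last unpaired element. The numbers $\Delta=a_i-a_{i'}$ are the *differences of $J$*.

**Definition 3.** A *design* consists of:

- disjoint index sets $J,J'$ with $|J|=2\lceil\gamma n\rceil$ and $|J'|=mB\ge n/4$, where $J'$ is cut in increasing order into $m$ blocks of size $B$;
- for each block $l$, a family $G_l$ of zero-sum vectors in $\{\pm\frac12\}^B$ that is closed under negation and contains at least half of all such vectors.

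A vector $g$ supported on $J\cup J'$ is *admissible* if it belongs to $G_l$ on each block $l$ and equals $\pm(\frac12,-\frac12)$ on each pair of $J$.

Since $B$ is a constant, there are $2^{O(n)}$ designs.

**Lemma 5.** *For all large $n$ there is $a\in[0,1]^n$, with $8^na$ integral, such that:*

*(i) for every $J$ and every real $q$ with $\frac12\le|q|\le3^n$, at most $n/\sqrt{\log n}$ differences of $J$ satisfy $\langle q\Delta\rangle\le n^{-0.1}$;*

*(ii) for every design and every $\xi\in[-4B,4B]$, some admissible $g$ has $|ag-\xi|\le2^{-0.97mB}$.*

*Proof.* Choose the $a_i$ independently and uniformly from $[0,1]$. We round them at the end.

The differences of a fixed $J$ are independent and have density at most 1. For fixed $|q|\ge\frac12$, each satisfies $\langle q\Delta\rangle\le3n^{-0.1}$ with probability $O(n^{-0.1})$. So the probability that $n/\sqrt{\log n}$ of them do is $2^{-\omega(n)}$. Take a union bound over $J$ and over a $1/n$-net of values of $q$. With probability $1-o(1)$, statement (i) holds even with threshold $2n^{-0.1}$ and for $|q|$ up to $8^n$. Call this event (i′).

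Fix a design and put $\eta=\frac142^{-0.97mB}$. We show that the probability that (i′) holds, while some $\xi$ has no approximation within $2\eta$, is $2^{-\omega(n)}$. For a set of reals, $|\cdot|$ denotes Lebesgue measure.

*Step 1: the blocks give a set of measure at least $1/\log n$.* Let $S_0=[-\eta,\eta]$ and
$$S_l=[-B,B]\cap\bigcup_{g\in G_l}(S_{l-1}+ag).$$
Since $|ag|\le B/2$, every point of $S_{l-1}$ stays in $[-B,B]$ under at least one of the shifts $\pm ag$. So the truncated translates have total measure at least $\frac12|G_l||S_{l-1}|$. In particular $|S_l|\ge\frac12|S_{l-1}|$.

For $g\ne g'$, the variable $a(g-g')$ has density at most 1. Given the earlier blocks, the two translates therefore overlap in expected measure at most $|S_{l-1}|^2$. Call step $l$ *bad* if the pairwise overlaps sum to more than $|S_{l-1}|$. This has conditional probability at most $4^B|S_{l-1}|$. At a step that is not bad,
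$$|S_l|\ge(\tfrac12|G_l|-1)|S_{l-1}|\ge2^{0.99B}|S_{l-1}|.$$

If $|S_l|<1/\log n$ for all $l$, the value of $\eta$ forces at least $m/100$ bad steps. This has probability at most $2^m(4^B/\log n)^{m/100}=2^{-\omega(n)}$.

Otherwise stop at an $l$ with $|S_l|\ge1/\log n$. Choose vectors on the later blocks, with signs that keep their total contribution in $[-B/2,B/2]$, and translate $S_l$ by this total. We obtain $S\subseteq[-2B,2B]$ with $|S|\ge1/\log n$. It is a union of at most $2^n$ intervals, and each of its points is within $\eta$ of an admissible sum over $J'$.

*Step 2: half of the pairs cover almost everything.* Assume (i′). Let $X=\sum\pm\Delta/2$, summed over the first half of the pairs of $J$ with independent uniform signs. Its Fourier transform is $\chi(q)=\prod\cos(\pi q\Delta)$.

By (i′) with $q=\frac12$, there are $\Omega(n)$ of these differences with $|\Delta|\ge n^{-0.1}$. So the variance of $X$ lies between $\Omega(n^{0.8})$ and $n$. Moreover, for each $q$ with $n^{-0.3}\le|q|\le8^n$, there are $\Omega(n)$ differences with $\langle q\Delta\rangle\ge n^{-0.4}$. Hence $|\chi(q)|\le\exp(-\Omega(n^{0.2}))$ in this range.

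Let $f(\xi)=\Pr[\xi-X\in S]$, and let $\bar f(\xi)$ be the average of $f$ over $[\xi-10,\xi+10]$. By Plancherel's theorem,
$$\|f-\bar f\|_2^2=\int|\hat1_S(q)|^2|\chi(q)|^2\Big(1-\frac{\sin20\pi q}{20\pi q}\Big)^2dq=O(n^{-1.5}).$$
Indeed, the integrand is $O(q^4)$ for $|q|\le n^{-0.3}$. The middle range is controlled by $\chi$. For $|q|\ge8^n$ we use $|\hat1_S(q)|\le2^n/|q|$.

By the Berry–Esseen theorem, the distribution function of $X$ is within $1/(2\sqrt{\operatorname{Var}X})$ of that of a centered Gaussian with the same variance. So, for large $n$, every interval of length 20 centered in $[-7B,7B]$ contains $X$ with probability at least $n^{-1/2}$. It follows that $\bar f\ge1/(20\sqrt n\log n)$ on $[-5B,5B]$. The set $Z=\{\xi\in[-5B,5B]:f(\xi)=0\}$ therefore has measure $O(n^{-1/2}\log^2n)\le n^{-1/3}$.

*Step 3: the other pairs fill the gaps.* Condition on the weights used in Steps 1 and 2, with $|Z|\le n^{-1/3}$. Fix $\zeta\in\eta\mathbb Z$ with $|\zeta|\le5B-1$. Each remaining difference puts $\zeta+\Delta$ or $\zeta-\Delta$ in $Z$ with probability at most $2n^{-1/3}$, independently. There are $\Omega(n)$ such differences and $2^{O(n)}$ choices of $\zeta$. So, except with probability $2^{-\omega(n)}$, every $\zeta$ has a pair with both $\zeta\pm\Delta\notin Z$.

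Given $\xi$, choose signs on the remaining pairs with total contribution $u\in[-\frac12,\frac12]$. Take $\zeta$ within $\eta$ of $\xi-u$, and reverse the sign on the pair belonging to $\zeta$. For the new total $u'$, the number $\xi-u'$ is within $\eta$ of a point where $f>0$. Hence $\xi$ is within $2\eta$ of $ag$ for some admissible $g$.

A union bound over the designs gives a vector $a$ with all these properties. Rounding it to multiples of $8^{-n}$ changes each $ag$ by less than $\eta$. For $|q|\le3^n$, it changes each $q\Delta$ by less than $n^{-0.1}$. ∎

### 5.2 Points of the integer hull

Fix $a$ as in Lemma 5. For an index set $I$, put $\phi(x)=\sum_{i\in I}|x_i-\frac12|$.

**Lemma 6.** *Let $n$ be large and $|I|\ge n/3$. Let $b\in[0,1]^n$ be integral outside $I$, with $\phi(b)\le n/2000$, $z(b)\ge0$ and $y(b)\le-2^{-0.95|I|}$. Then $b\in Q$.*

*Proof.* Given $c\in\mathbb R^n$, we find a 0-1 point $v\in Q$ with $cv\ge cb$. This suffices by separation.

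Let $F$ be the face of the cube that agrees with $b$ outside $I$, and write $s=(s_0,s_1,s_2)$. Consider the linear program
$$\max\{cx: x\in F,\ y(x)=y(b),\ s(x)=s(b),\ \phi(x)\le n/1000\}.$$
Restrict it to an orthant about $\frac12\mathbf 1$ that contains an optimum, and take an optimal vertex $x^*$. At most five coordinates of $x^*$ lie outside $\{0,\frac12,1\}$.

By duality there are $\mu\in\mathbb R$, $\kappa\in\mathbb R^3$ and $\theta\ge0$ with the following properties. For $c'=c-\mu a-\sum_j\kappa_j\mathbf 1_{V_j}$, the point $x^*$ maximizes $c'x-\theta\phi(x)$ over $F$, and $\theta\phi(x^*)=\theta n/1000$. Consequently
$$c'(x^*-b)\ge\theta n/2000,\qquad|c_i'|\le\theta\ \text{ whenever }0<x_i^*<1.\tag{6}$$

At least $|I|-n/500-5$ coordinates of $x^*$ equal $\frac12$. Choose $2\lceil\gamma n\rceil$ of them in one group to form $J$. Let $J'$ consist of the others, omitting fewer than $B$ from each group so that each block lies within a group. Then $mB\ge0.99|I|$, and at most $3B+5$ fractional coordinates lie outside $J\cup J'$.

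On each block, let $G_l$ consist of the zero-sum vectors $g\in\{\pm\frac12\}^B$ with $|c'g|\le\theta\sqrt B$. For a uniformly random zero-sum $g$, the variable $c'g$ has mean 0 and variance at most $\theta^2B/2$. By Chebyshev's inequality, we have defined a design.

For $u$ uniform in $[0,1)$, the integer vector $s'=\lfloor s(b)+u\mathbf 1\rfloor$ has mean $s(b)$. Each difference $s_j'-s_k'$ is the floor or ceiling of $s_j(b)-s_k(b)$. So every point with group sums $s'$ satisfies $z\ge0$. Choose $u$ with $\kappa s'\ge\kappa s(b)$. Round the fractional coordinates of $x^*$ outside $J\cup J'$ to obtain a point $x'$ with $s(x')=s'$.

Put $p=2^{-0.97mB}$. Since $|y(x')-y(b)|\le3B+5$, Lemma 5(ii) gives an admissible $g$ such that the 0-1 point $v=x'+g$ satisfies
$$|y(v)-y(b)|\le2p,\qquad\mu\,(y(v)-y(b))\ge0.$$
As $2p\le2^{-0.95|I|}$ and $s(v)=s'$, we have $v\in Q$. Finally, by (6),
$$c(v-b)\ge c'(v-x^*)+c'(x^*-b)\ge\theta\Big(\frac n{2000}-\frac n{\sqrt B}-\lceil\gamma n\rceil-3B-5\Big)\ge0.\qquad∎$$

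### 5.3 Surviving points

Fix $0<\varepsilon<\frac13$. Put $k_0=\lfloor(\frac23-2\varepsilon)n\rfloor$ and $h_k=2.6^{-k}$. For $i\in V_j$, let $A_i\in\mathbb R^4$ consist of $a_i$ followed by the unit vector of group $j$.

**Definition 4.** For $0\le k\le k_0$, a point $x\in[0,1]^n$ is *$k$-central* if it is integral outside a set $I$ with $|I|\ge n-k_0+k$, and
$$\Big\|\sum_{i\notin I}(x_i-\tfrac12)A_i\Big\|_2^2\le n-|I|,\tag{7}$$
$$|x_i-\tfrac12|\le n^{-1/3}\quad(i\in I),\qquad z(x)\ge\tfrac12,\qquad h_k\le y(x)\le1.01h_k.$$

We construct such points by the following *adjustment*. Let $\bar x$ be half-integral and satisfy (7) with $I=E(\bar x)$. Then $z(\bar x)$ and $y(\bar x)$ are $O(\sqrt n)$. Let $U,U'\subseteq I$ lie in two different groups and have at least $\varepsilon n/2$ elements each.

Adding a constant of order $O(n^{-1/2})$ on $U$, and another on $U'$, moves $z$ to any prescribed point of the triangle $z\ge0$. It leaves $y=O(\sqrt n)$. Next let
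$$f_U=\frac{\sum\operatorname{sign}(\Delta)(e_i-e_{i'})}{\sum|\Delta|},$$
with both sums over the pairs of $U$. Then $s(f_U)=0$ and $af_U=1$. Lemma 5(i) with $q=\frac12$ gives $\|f_U\|_\infty=O(n^{-0.9})$. Adding a multiple of $f_U$ moves $y$ to any prescribed value in $[0,1]$. Altogether each coordinate changes by $O(n^{-0.4})$.

In particular, a $k_0$-central point exists.

**Lemma 7.** *Let $n$ be large, let $x$ be $k$-central with set $I$ and $k\ge1$, and let $\pi\in\mathbb Z^n$. There is a $(k-1)$-central point $w$ with $\pi w\in\mathbb Z$ that agrees with $x$ outside $I$. Its set is $I$ with at most one element removed.*

*Proof.* Since $|I|\ge n/3+2\varepsilon n$, two groups meet $I$ in sets $W,W'$ of size at least $\varepsilon n$. Let $\bar x$ be $x$ with its coordinates in $I$ reset to $\frac12$.

The $(k-1)$-central points with set $I$ that agree with $x$ outside $I$ form a convex set $K$. Adjusting $\bar x$ on $W\cup W'$ gives a point $w^0\in K$ with $y(w^0)=h_{k-1}$. If $\pi$ takes an integer value on $K$, we are done. So assume that it varies by less than 1 on $K$.

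Let $g$ be supported on $W\cup W'$, orthogonal to $a,\mathbf 1_W,\mathbf 1_{W'}$, and satisfy $\|g\|_\infty\le\frac12n^{-1/3}$. Then $w^0\pm g\in K$, so $|\pi g|<\frac12$. By linear programming duality, on $W\cup W'$ we can write
$$\pi=qa+\beta\mathbf 1_W+\beta'\mathbf 1_{W'}+r,\qquad\|r\|_1\le n^{1/3}.$$
Also $w^0+0.01h_{k-1}f_W\in K$. Hence $|q+rf_W|<100/h_{k-1}$, which gives $|q|\le3^n$.

Let $U\subseteq W$ and $U'\subseteq W'$ consist of the indices with $|r_i|\le n^{-1/6}$. At most $\sqrt n$ indices are omitted. Every difference of $U$ has $\langle q\Delta\rangle\le2n^{-1/6}$, so Lemma 5(i) forces $|q|<\frac12$. The integers $\pi_i$ for $i\in U$ then differ by less than 1, so they have a common value $\kappa$. Likewise $\pi$ has a constant value $\kappa'$ on $U'$.

If the sum of $\pi_i$ over $I\setminus(U\cup U')$ is odd, round one coordinate of $\bar x$ in that set for which $\pi_i$ is odd. Choose the direction so that the new term in (7) has nonpositive inner product with the old sum. This preserves (7).

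Now let $w$ agree with $\bar x$ outside $U\cup U'$, and let $\omega,\omega'$ be its sums over $U$ and $U'$. Then
$$\pi w\equiv\kappa\omega+\kappa'\omega'\pmod 1.$$
The right side vanishes on at least two of the four classes of half-integral $(\omega,\omega')$ modulo $\mathbb Z^2$. The vector $(z_1,z_2)$ is a unimodular linear function of $(\omega,\omega')$ plus a half-integral constant. So at least one of the three choices
$$(z_1,z_2)\in\{(\tfrac12,\tfrac12),(1,\tfrac12),(\tfrac12,1)\}$$
makes $\pi w$ an integer. Each of them has $z\ge\frac12$. Adjusting $\bar x$ on $U\cup U'$ to this value of $z$ and to $y=h_{k-1}$ gives $w$. ∎

*Proof of Theorem 2(b).* We show by induction that every $k$-central point $x$ lies in $SC^k(P^*)$. For $k=0$ this holds because $z(x)\ge\frac12$.

Let $k\ge1$ and $\pi\in\mathbb Z^n$. Take $w$ from Lemma 7 and put $b=(5x-2w)/3$. We check the conditions of Lemma 6.

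- Outside $I$, the point $b$ agrees with $x$. In $I$, its coordinates are $\frac12+O(n^{-1/3})$, except for at most one that is close to $\frac16$ or $\frac56$. So $b\in[0,1]^n$ and $\phi(b)=o(n)$.
- Each $z_i(w)$ is at most 1 and each $z_i(x)$ is at least $\frac12$. So $z(b)\ge0$.
- We have $y(b)\le(5.05-5.2)h_k/3=-0.05h_k$. Since $|I|\ge n/3+k\ge3k/2$, we have $h_k\ge2^{-0.92|I|}$. So $y(b)\le-2^{-0.95|I|}$ for large $n$.

Thus $b\in Q$. The point $x=\frac25w+\frac35b$ is then a convex combination of points of $SC^{k-1}(P^*)$ at which $\pi$ takes integer values. As $\pi$ was arbitrary, $x\in SC^k(P^*)$.

A $k_0$-central point has $y>0$, so Lemma 1 gives rank greater than $k_0$. The function $2\cdot8^ny$ has coefficients of size $2^{O(n)}$ and is an integer form. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## References

[Ba] E. Balas. Disjunctive programming. *Ann. Discrete Math.* 5, 1979.

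[BCDJ] A. Basu, M. Conforti, M. Di Summa, H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023.

[BFI+] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere. Stabbing planes. arXiv:1710.03219.

[BGHMP] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. *FOCS*, 2003.

[BN] A. Bhardwaj, V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169.

[CCT] W. Cook, C. Coullard, G. Turán. On the complexity of cutting-plane proofs. *Discrete Appl. Math.* 18, 1987.

[CDDFG] M. Conforti, A. Del Pia, M. Di Summa, Y. Faenza, R. Grappe. Reverse Chvátal–Gomory rank. arXiv:1211.0388.

[CKS] W. Cook, R. Kannan, A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Program.* 47, 1990.

[CL] G. Cornuéjols, Y. Li. On the rank of mixed 0,1 polyhedra. *Math. Program.* 91, 2002.

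[DD] S. Dash, Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344.

[DG] S. Dash, O. Günlük. On $t$-branch split cuts for mixed-integer programs. *Math. Program.* 141, 2013.

[DGM1] S. Dash, O. Günlük, D. Morán. Lattice closures of polyhedra. *Math. Program.* 181, 2020.

[DGM2] S. Dash, O. Günlük, M. Molinaro. On the relative strength of different generalizations of split cuts. *Discrete Optim.* 16, 2015.

[KL] R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.* 128, 1988.

[LR] Y. Li, J.-P. Richard. Cook, Kannan and Schrijver's example revisited. *Discrete Optim.* 5, 2008.

[Lu] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 1998.

[RS] T. Rothvoß, L. Sanità. 0/1 polytopes with quadratic Chvátal rank. arXiv:1204.4753.
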